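\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}

\begin{document}

\title{Fixed-Parameter Learning for ReLU Networks\\ with Few Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-hidden-layer ReLU network with positive output weights can be learned from Gaussian examples in polynomial time, whatever its width. Negative weights allow neurons to cancel, and the low-order moments may then carry no trace of them. For each fixed number $r$ of negative weights a polynomial-time algorithm is known. It has been open whether the exponent can be made independent of $r$.

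We show that it can. Given exact labels, we learn a bias-free network of width $k$ in dimension $d$ to error $\epsilon$ in time $2^{2^{O(r)}}(dk/\epsilon)^{C}$, where $C$ is an absolute constant. Nothing is assumed about the hidden directions. The algorithm subtracts the neurons that moments can expose, and locates the rest by a spectral step and a grid search in $O(r)$ dimensions. The analysis rests on a rigidity property of piecewise convex functions under rescaling of a block of their inputs.
\end{abstract}

\section{Introduction}

We study the problem of learning a \emph{one-hidden-layer ReLU network} from random examples. We observe independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and
\begin{equation}\label{eq:model}
y=F(x)=\sum_{i=1}^k a_i\max\{\ip{u_i}{x},0\},\qquad \|u_i\|=1,\qquad \sum_i|a_i|\le 1 .
\end{equation}
The goal is a hypothesis $\hat F$ with $\E(\hat F(x)-F(x))^2\le\epsilon^2$. The directions $u_i$ may be linearly dependent and arbitrarily close to each other.

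The signs of the weights govern the difficulty of this problem. If all are positive, it can be solved in time $\mathrm{poly}(d,k,1/\epsilon)$ \cite{DDWZ,Zheng}. With arbitrary signs, algorithms that only correlate $y$ with functions of $x$ need time $d^{\Omega(k)}$ \cite{DKKZ}. The natural parameter between these cases is the number $r$ of negative weights. The recent paper \cite{FewNeg} obtains polynomial time at any width for each fixed $r$, with exact labels. It leaves open whether time $f(r)(dk/\epsilon)^C$ suffices for a computable $f$ and an absolute constant $C$.

{\bf Contribution of this paper:} We answer this question affirmatively for the model \eqref{eq:model}, with $f(r)=2^{2^{O(r)}}$. In particular, the running time remains polynomial for $r$ up to a constant times $\log\log(dk/\epsilon)$. The hypothesis is a network with at most $k+2$ ReLUs. Our guarantee is for exact labels and real arithmetic. The exponent $C$ is very large, and we make no claim of practicality.

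\subsection{Related Work}

For positive weights, a sequence of faster algorithms \cite{DKKZ,DKcover,DKimplicit} led to the polynomial-time results of \cite{DDWZ,Zheng}. The closest work to ours is \cite{FewNeg}. There, as here, $r$ bounds both the dimension of a subspace and a number of exceptional scales.

For arbitrary signs, \cite{CDGKM} gave polynomial time for each fixed width, and \cite{CN,DKschur} improved this to $(d/\epsilon)^{\mathrm{poly}(k)}$. The algorithms of \cite{CKM,DIKR} have a fixed exponent in $d$ and allow any depth, but are exponential in $1/\epsilon$ and in the rank of the hidden directions. With a small amount of label noise, polynomial time for arbitrary signs is ruled out under lattice assumptions \cite{LZZ}.

We use several known techniques. Second-moment matrices weighted by the label go back to \cite{Li}, and \cite{YCS} follows such a matrix with a grid search in its leading eigenspace. Growing a subspace by filtering on the label and on the coordinates already found is the method of \cite{CKM,DIKR}; see also \cite{DLB}. Our test matrices are close to those of \cite{DIKR}. Recursive compression of moment tensors is due to \cite{LL,DKimplicit}, and rounding with products of random linear forms appears in \cite{BKS}. Gaussian localization by rejection sampling is used in \cite{DKS}, and \cite{Zheng} uses localization to refine covers of the hidden directions. Propositions \ref{prop:refine} and \ref{prop:moment} adapt these tools, and we prove them in the form we need.

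The new steps are the subtraction of neurons without creating negative ones (Proposition \ref{prop:peel}) and the proof that a grid of only \emph{polylogarithmic} resolution detects every significant group of remaining neurons (Propositions \ref{prop:spectral} and \ref{prop:search}). A grid of resolution $\epsilon$ would cost $\epsilon^{-\Omega(r)}$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. The letter $C$, the notation $O(\cdot)$, and the exponent in ``polynomial'' refer to absolute constants. We take $r\ge1$.

A \emph{direction} is a unit vector up to sign. We use the metric $\dist(u,v)=(1-\ip uv^2)^{1/2}$, with $\dist(u,\emptyset)=1$. Note that $\min_\pm\|u\pm v\|\le\sqrt2\dist(u,v)$. Since $\max\{t,0\}=(t+|t|)/2$, it suffices to learn functions
\[
G(x)=\ip lx+\sum_i a_i|\ip{u_i}x|,\qquad \|l\|\le1,\qquad\sum_i|a_i|\le1,
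\]
with at most $k$ distinct directions $u_i$ and at most $r$ negative weights. We call such a $G$ a \emph{network} and the $u_i$ its \emph{neurons}. The set of neurons of negative weight is $\cM$, and $U$ is its span. For a subspace $V$, the orthogonal projection onto $V^\perp$ is $P$.

We count real arithmetic operations, and allow elementary functions, Gaussian and uniform random numbers, and singular value decompositions at polynomial cost. Everything that we \emph{estimate} is the mean of a random variable with polynomially bounded second moment, and each estimate uses fresh samples. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate to any prescribed inverse polynomial, with probability $0.999$. The only other random steps are repeated trials with inverse polynomial success probability, and we repeat them often enough for the same union bound. All propositions are understood on the event that none of these steps fails.

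\section{Algorithms}

The learner has an outer loop, which halves the error in a list of directions at each round, and an inner routine, which locates neurons to constant accuracy. We begin with the outer loop.

Let $\theta=1/200$. A \emph{finder} receives samples of a network, and possibly a direction $c$ called its center. It returns a list of directions, each within $5\theta$ of a neuron. It \emph{finds} the neuron $u$ if some listed direction is within $\theta$ of $u$.

For a direction $c$ and $0<\rho\le1$, let $D=D_{c,\rho}=I-(1-\rho)cc^\top$. Then $G\circ D$ is a network with neurons $Du_i/\|Du_i\|$ and weights $a_i\|Du_i\|$. The neurons near $c$ are spread apart by a factor of about $1/\rho$. To sample from this network, accept $(x,G(x))$ with probability $\exp(-(\rho^{-2}-1)\ip cx^2/2)$ and return $(D^{-1}x,G(x))$. The acceptance rate is $\rho$. The returned labels are exact, so errors do not accumulate across rounds.

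\begin{algorithm}[h]
\caption{Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE Samples of $G$, a finder, a list $L$, scales $\rho_*\le\rho_0\le1/2$
\FOR{$\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$ as long as $\rho\ge\rho_*$}
\STATE $L'\leftarrow\emptyset$
\FOR{$c\in L$}
\STATE Run the finder on $G\circ D_{c,\rho}$ with center $c$
\STATE For each returned $v$ with $|\ip vc|\ge1/2$, add the direction of $D_{c,\rho}^{-1}v$ to $L'$
\ENDFOR
\STATE $L\leftarrow$ a maximal subset of $L'$ with pairwise distances greater than $\rho/4$
\ENDFOR
\ENSURE $L$
\end{algorithmic}
\end{algorithm}

To run Algorithm \ref{alg:refine} \emph{from scratch} means to take $\rho_0=1/2$ and let $L$ be the output of the finder on $G$ itself.

\subsection{Locating the Neurons}

{\bf Idea:} A neuron far from $U$ cannot be cancelled, and moments reveal it. After subtracting such neurons we are left, up to a small error, with a function of at most $r$ unknown coordinates. It may have a great many linear pieces, but it is convex on each of the at most $2^r$ cells cut out by $\cM$.

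Suppose we have a subspace $V$, and write $x=z+w$ with $z\in V$ and $w\perp V$. Because the residual is homogeneous, shrinking $z$ has the same effect as enlarging $w$. If the law of the residual changes as $w$ is enlarged, a weighted second-moment matrix gives a new direction for $V$. If it does not change, convexity forces the law to concentrate near a few values. Continuity then forces the residual to be nearly independent of $w$. In that case the significant neurons are close to $V$, and we can search for them on a grid.

{\bf Choice of parameters.} Given $\zeta\le\min\{1/(dk),\,2^{-2^{Cr}}\}$ and a large absolute integer $C_0$, set
\[
\sigma=\zeta^{200},\qquad\delta=\sigma^{20},\qquad\beta=\frac1{C_0r^2},\qquad\lambda=C_0r\log\frac1\sigma,\qquad\kappa=\frac{\beta}{10^4\lambda}.
\]
A standard Gaussian vector in at most $r$ dimensions has $\ell_1$ norm above $\lambda$ with probability at most $\sigma^4$. We call a quantity \emph{moderate} if it is at most $(\log(1/\zeta))^{2^{O(r)}}$. The letter $\Lambda$ denotes a moderate quantity that may change from line to line. For $C$ large enough, every moderate quantity below is at most $1/\zeta$. Two more moderate parameters, $\ell$ and $T$, are fixed in Section \ref{sec:spectral}. They depend only on $r$ and $\zeta$.

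{\bf Test matrices.} Let $K=\dim V\le2r$ and fix an orthonormal basis of $V$. The \emph{coarse cubes} are the overlapping cubes of side $2\beta$ centered at the points of $\beta\mathbb Z^K\cap[-1,1]^K$. Each is divided into $\ell^K$ equal \emph{subcubes}. For a cube $Q$, let $\cD_Q$ be the law of $z+w$, where $z$ is uniform on $Q$ and $w\sim\mathcal N(0,P)$ is independent. Let $\|\cdot\|_Q$ be its $L^2$ norm. A \emph{ramp} is a function $\psi(y)=\min\{1,\max\{0,(y-y_0)/\sigma\}\}$ with $y_0\in\sigma\mathbb Z$ and $|y_0|\le1/\sigma$. For a positively homogeneous $f$, define
\begin{equation}\label{eq:H}
H(f;Q,t,\psi)=\E_{\cD_Q}\big[\psi(f(z+tw))\,(ww^\top-P)\big],\qquad1\le t\le T .
\end{equation}
We have $f(z+tw)=tf(z/t+w)$, and the law of $z/t+w$ has a known, moderately bounded density relative to $\mathcal N(0,I)$. Hence \eqref{eq:H} can be estimated by importance weighting.

\begin{algorithm}[h]
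\caption{Spectral search}\label{alg:locate}
\begin{algorithmic}[1]
\REQUIRE Samples of $G$, accuracy $\zeta$
\STATE $V\leftarrow$ any one-dimensional subspace
\REPEAT
\STATE \COMMENT{\emph{Subtract the exposed neurons}}
\STATE Compute $L$ and $\hat G$ from $V$ as in Proposition \ref{prop:peel}
\STATE For each coarse cube $Q_0$, let $\hat f_{Q_0}$ be $G-\hat G$ minus its estimated least squares linear fit (without intercept) under $\cD_{Q_0}$
\STATE \COMMENT{\emph{Look for a new direction}}
\STATE Estimate $H(\hat f_{Q_0};Q,t,\psi)$ for all $Q_0$, subcubes $Q$ of $Q_0$, ramps $\psi$, and $t\in[1,T]\cap(1+\sigma^3\mathbb Z)$
\STATE If some estimate has an eigenvalue of magnitude at least $\sigma^2$, add one such eigenvector to $V$
\UNTIL{nothing was added}
\STATE \COMMENT{\emph{Search the grid}}
\STATE Call $Q_0$ \emph{active} if the estimate of $\|\hat f_{Q_0}\|_{Q_0}$ is at least $\zeta^{20}$
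\STATE For each $v$ in a $\beta$-net of the unit sphere of $V$, estimate its \emph{score}: the probability that a uniform point of the unit ball of $V\cap v^\perp$ is within $2\beta$ of an active cube
\ENSURE $L$, together with all $v$ of estimated score at least $1/2$
\end{algorithmic}
\end{algorithm}

{\bf Why the grid points are scored.} Returning the whole net would multiply the size of the list in Algorithm \ref{alg:refine} by a function of $r$ at each of logarithmically many rounds. That would put $r$ back in the exponent. The score keeps only directions near true neurons, so the list has at most $k$ elements after every round.

\section{Main Results}

We state the guarantees for the components first, and then the main theorem. The first says that constant accuracy at every scale gives high accuracy.

\begin{proposition}\label{prop:refine}
After each round of Algorithm \ref{alg:refine} we have $|L|\le k$, and each direction in the output is within $\rho_*$ of a neuron. Let $u$ be a neuron within $\rho_0$ of the initial list. Suppose the finder finds the image of $u$ in every call with $\dist(u,c)\le\rho$. Then $u$ is within $\rho_*$ of the output.
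\end{proposition}

Moments find a neuron whenever a suitable weight suppresses the negative neurons and keeps this one. The algorithm does not need to know the matrix $B$ below.

\begin{proposition}\label{prop:moment}
Let $\tau\le1/(Cdk)$, and let $0\le m_0\le\log_2(1/\tau)$ be even. There is a finder with center $c$, running in time $\mathrm{poly}(1/\tau)$, that finds every neuron $u_*$ with the following property: for some $0\preceq B\preceq I$, the function $q(u)=\ip cu^{m_0}\,u^\top Bu$ satisfies
\[
a_*q(u_*)\ge\tau,\qquad\sum_{i:\,a_i<0}|a_i|\,q(u_i)\le\tau^2 .
\]
\end{proposition}

Fitting the neurons found in this way by least squares could leave many negative weights in the residual. The next result avoids this.

\begin{proposition}\label{prop:peel}
Given $V$ with $1\le\dim V\le2r$, we can compute in time $\mathrm{poly}(1/\zeta)$ a list $L$ of directions, each within $\delta$ of a neuron of $G$, and a linear combination $\hat G$ of the functions $|\ip v\cdot|$, $v\in L$, such that
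\[
\|G-\hat G-\ip l\cdot-R\|_2\le Ck\delta\qquad\text{for some }R=\sum_ib_i|\ip{\bar u_i}\cdot|,\quad\sum_i|b_i|\le1 .
\]
Call $\bar u_i$ an \emph{atom} if $b_i\ne0$. Then:
\begin{enumerate}
\item[(i)] Each atom $\bar u_i$ lies in $U$ and is within $\delta$ of $u_i$. If $b_i<0$, then $\bar u_i=u_i\in\cM$.
\item[(ii)] Each atom with $\|P\bar u_i\|\le\kappa$ is within $301\kappa$ of $\cM$.
\item[(iii)] If $\dist(u_i,L)>\delta$, then $|b_i-a_i|\le\delta$.
\end{enumerate}
\end{proposition}

For a function $\chi$ on directions write $\mu(\chi)=\sum_ib_i\chi(\bar u_i)$. We measure the part of $R$ that lies away from $V$ by
\[
\nu=\sup\{\mu(\chi):\ \chi\text{ is $1$-Lipschitz, and }\chi(u)=0\text{ whenever }\|Pu\|\le\kappa/2\}\le1 .
\]

\begin{proposition}\label{prop:spectral}
The loop in Algorithm \ref{alg:locate} ends with $\dim V\le2r$. In its last pass, $\nu\le\sqrt\sigma$.
\end{proposition}

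A set $S$ of neurons is \emph{significant} if $|\sum_{u_i\in S}a_i|\ge\zeta$, its diameter is at most $\zeta^2$, and its distance to every other neuron is at least $\zeta^3$.

\begin{proposition}\label{prop:search}
Algorithm \ref{alg:locate} is a finder and runs in time $\mathrm{poly}(1/\zeta)$. It finds every neuron of every significant set.
\end{proposition}

Using this finder in Algorithm \ref{alg:refine} gives our main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. It is given $k$, $r$, $\epsilon\in(0,1)$, and samples from a model \eqref{eq:model} with at most $r$ negative weights. It uses at most
\[
2^{2^{Cr}}\,(dk/\epsilon)^{C}
\]
samples and operations. With probability at least $0.99$ it returns a one-hidden-layer network $\hat F$ with at most $k+2$ ReLUs such that $\|\hat F-F\|_2\le\epsilon$.
\end{theorem}

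Replacing $y$ by $-y$ gives the same result for at most $r$ positive weights. We do not control the signs of the weights of $\hat F$.

\section{Proofs}

This section proves Propositions \ref{prop:peel}--\ref{prop:search} and Theorem \ref{thm:main}. Propositions \ref{prop:refine} and \ref{prop:moment} and three lemmas are proved in the appendix.

We repeatedly restrict a network to a line $p+se$, $s\in\reals$. A neuron $u$ with $\ip ue\neq0$ has a \emph{kink} at $s_u=-\ip up/\ip ue$. For a compactly supported Lipschitz function $\psi$, put $\chi_\psi(u)=|\ip ue|\,\psi(s_u)$, and $\chi_\psi(u)=0$ if $\ip ue=0$. Integration by parts gives
\begin{equation}\label{eq:parts}
-\int\psi'(s)\,\frac{d}{ds}G(p+se)\,ds=2\sum_ia_i\chi_\psi(u_i).
\end{equation}
If $\psi$ is $C^2$, the left side equals $\int\psi''(s)G(p+se)\,ds$. Two kinks satisfy
\begin{equation}\label{eq:kinks}
\ip ue(s_v-s_u)=\ip gp,\qquad g=u-\frac{\ip ue}{\ip ve}\,v,\qquad g\perp e,\qquad\|g\|\ge\dist(u,v).
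\end{equation}

\subsection{Proof of Proposition \ref{prop:peel}}

Call a neuron $u_i$ \emph{heavy} if $|a_i|\ge\delta$. Call it \emph{exposed} if it is heavy and either (a) its Euclidean distance to $U$ is at least $\delta$, or (b) $\|Pu_i\|\le2\kappa$ and $\dist(u_i,\cM)\ge300\kappa$. Exposed neurons have positive weight.

{\bf Listing the exposed neurons.} We run Algorithm \ref{alg:refine} twice with $\rho_*=\delta^5$ and the finder of Proposition \ref{prop:moment} with $\tau=\delta^{13}$.

The first run is from scratch, with $m_0=0$. In a call on $G\circ D$, let $B$ be the projection onto $(DU)^\perp$. Then $q$ vanishes on the negative neurons. For a neuron of type (a), $Du_i$ is at distance at least $\rho\delta$ from $DU$. Its new weight times its value of $q$ is therefore at least $\delta(\rho\delta)^2\ge\tau$. This includes the initial call, where $D=I$.

The second run starts from a $\kappa$-net of the unit sphere of $V$, which has moderate size, with $\rho_0=3\kappa$. We take $m_0$ between $5\log_2(1/\delta)$ and $7\log_2(1/\delta)$, and $B=I$. A neuron of type (b) is within $\rho_0$ of the net. Suppose it is within $\rho\le3\kappa$ of $c$. Its image has inner product at least $1/2$ with $c$ in absolute value, so its new weight times $q$ is at least $\delta\rho\,2^{-m_0}\ge\tau$. Every negative neuron is at least $99\rho$ from $c$, so its image has inner product at most $1/99$ with $c$ in absolute value. Their total contribution is at most $2^{-6m_0}\le\tau^2$.

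Let $L$ be the union of the two outputs. By Proposition \ref{prop:refine}, $|L|\le2k$, each element is within $\delta^5$ of a neuron, and each exposed neuron is within $\delta^5$ of $L$.

{\bf Estimating the weights.} Join two elements of $L$ if they are within $\delta$. Let $Z$ be a connected component, and choose $c=c_Z\in Z$. The diameter of $Z$ is at most $2k\delta$. Write a Gaussian sample as $x=p+sc$ with $p\perp c$. Fix a $C^2$ function $\omega:\reals\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Using the kinks on the line $p+sc$, define
\[
\psi_p(s)=1-\prod_{v\in Z}\Big(1-\omega\big((s-s_v)/\delta^3\big)\Big),\qquad\chi_Z(u)=\E_p\,\chi_{\psi_p}(u)\in[0,1].
\]
Let $\phi$ be the standard normal density. By \eqref{eq:parts},
\[
m_Z:=\sum_ia_i\chi_Z(u_i)=\tfrac12\,\E\big[G(x)\,\psi_p''(s)/\phi(s)\big].
\]
The second moment here is polynomial. Indeed, $|\psi_p''|\le Ck^2\delta^{-6}$, and $\psi_p$ is supported within $2\delta^3$ of the $s_v$, which are centered Gaussians of variance $O(k^2\delta^2)$. We estimate each $m_Z$ within $\delta$ and set $\hat G=\sum_Z\hat m_Z|\ip{c_Z}\cdot|$.

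By \eqref{eq:kinks}, $s_u-s_v$ is a centered Gaussian with standard deviation at least $\dist(u,v)$. Hence $\chi_Z(u)\le Ck\delta^2$ when $\dist(u,Z)>\delta/2$. If $u$ is within $\delta^5$ of some $v\in Z$, that standard deviation is $O(\delta^5)$, and so $\chi_Z(u)\ge1-Ck\delta$.

Each $u_i$ is within $\delta/2$ of at most one component $Z$. Let $\chi_i=\chi_Z(u_i)$ for this component, and $\chi_i=0$ if there is none. Moving $c_Z$ to $u_i$ in the corresponding term gives
\[
\Big\|\hat G-\sum_i\chi_ia_i|\ip{u_i}\cdot|\Big\|_2\le Ck\delta .
\]
If $u_i$ is heavy and not exposed, let $b_i=(1-\chi_i)a_i$ and let $\bar u_i$ be the direction of its projection onto $U$. Otherwise let $b_i=0$. Dropping the neurons that are not heavy costs at most $k\delta$, dropping the exposed ones costs $O(k\delta)$, and projecting costs $O(\delta)$. Properties (i)--(iii) follow from $0\le\chi_i\le1$ and the definition of an exposed neuron. \qed

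\subsection{Proof of Proposition \ref{prop:spectral}}\label{sec:spectral}

Consider a pass with $\dim V\le2r$. Let $W=PU$ and $n=\dim W\le r$, so that $U\subseteq V\oplus W$. For a coarse cube $Q_0$, let $\ip{l_0}\cdot$ be the least squares fit to $R$ under $\cD_{Q_0}$, and let
\[
f_{Q_0}=R-\ip{l_0}\cdot .
\]
The second-moment matrix of $\cD_{Q_0}$ is known, is block diagonal with respect to $V\oplus V^\perp$, and is at least $(\beta^2/3)I$. Stein's identity gives $Pl_0=\E[Rw]=P\,\E\nabla R$. Thus $f_{Q_0}$ depends only on the component of $x$ in $V\oplus W$, and almost everywhere
\begin{equation}\label{eq:grad}
P\nabla f_{Q_0}\in\{Pa:\ a\in U,\ \|a\|\le2\}.
\end{equation}
Proposition \ref{prop:peel} gives $\|\hat f_{Q_0}-f_{Q_0}\|_2\le\Lambda k\delta$. Ramps are $1/\sigma$-Lipschitz, and $\|\E[g\,(ww^\top-P)]\|\le(2\E g^2)^{1/2}$ for any random variable $g$. So each estimate $\hat H$ is within $\sigma^{18}$ of $H=H(f_{Q_0};Q,t,\psi)$.

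{\bf Bounding the dimension.} For a unit vector $v\perp V$, Stein's identity and \eqref{eq:grad} give
\[
Hv=\E\big[t\,\ip wv\,\psi'(f_{Q_0})\,P\nabla f_{Q_0}\big]=Pa,\qquad a\in U,\quad\|a\|\le2T/\sigma .
\]
An added eigenvector $v$ is orthogonal to $V$ and has eigenvalue at least $\sigma^2$ in magnitude. Hence $\|v-Pa\|\le\sigma^{16}$ for some $a\in U$ with $\|a\|\le\sigma^{-4}$.

Let $X$ be the restriction of $P$ to $U$, and consider $\det(X^\top X+\sigma^{24}I)$. It lies in $[\sigma^{24r},2^r]$ for every $V$. Adding $v$ subtracts $X^\top vv^\top X$ from $X^\top X$, and so multiplies the determinant by
\[
1-v^\top X(X^\top X+\sigma^{24}I)^{-1}X^\top v=\min_{a\in U}\big(\|v-Pa\|^2+\sigma^{24}\|a\|^2\big)\le2\sigma^{16}.
\]
This cannot happen $2r$ times. Therefore $\dim V\le2r$ throughout.

{\bf Bounding $\nu$.} Call a coarse cube $Q_0$ \emph{clear} if $|\ip vz|\ge2\beta$ for all $z\in Q_0$ and all $v\in\cM$ with $\|Pv\|\le\theta/2$. We use three lemmas. The first bounds the residual on a clear cube in terms of $\nu$.

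\begin{lemma}\label{lem:clear}
A clear cube exists. There is a moderate $\Lambda_1\ge1$ such that, for every clear $Q_0$, $z\in Q_0$, and $w\in W$ with $\|w\|\le\lambda$:
\begin{enumerate}
\item[(a)] $|\ip u{z+w}|\ge\beta/2$ for every atom $u$ with $\|Pu\|\le\kappa$;
\item[(b)] $|f_{Q_0}(z+w)|$ and $\|f_{Q_0}\|_{Q_0}$ are at most $\Lambda_1(\nu+\sigma)$.
\end{enumerate}
\end{lemma}

The second is a converse: $\nu$ can be seen along typical lines parallel to $W$.

\begin{lemma}\label{lem:lines}
There are moderate $s_0,\Lambda_2\ge1$ with the following property. Let $Q_0$ be clear, let $z$ be uniform on $Q_0$, and let $w,e$ be standard Gaussians in $W$, all independent. Suppose that with probability at least $0.9$ the function $s\mapsto f_{Q_0}(z+w+se)$ has oscillation at most $\Delta$ on $[-s_0,s_0]$. Then $\nu\le\Lambda_2\Delta$.
\end{lemma}

The third is the rigidity property. It does not depend on the number of linear pieces. For a function $f$ on $V\oplus W$, let $\pi_{Q,t}$ be the law of $f(z+tw)$, with $z$ uniform on $Q$ and $w$ an independent standard Gaussian in $W$.

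\begin{lemma}\label{lem:rigid}
Let $1/\eta\ge1$ be moderate, and let $\ell,T$ be moderate and sufficiently large in terms of $r,\eta,\zeta$. Let $1\le n\le r$, and let $f$ be continuous on $V\oplus W$ and convex on each cell of an arrangement of at most $r$ hyperplanes through the origin. Let $A\ge\sqrt\sigma$. Suppose that for all subcubes $Q$ of $Q_0$, all $t,t'\in[1,T]$, and all intervals $I\subseteq[-2A,2A]$,
\begin{align}
\pi_{Q,t}(I)&\le\pi_{Q,t'}(I+[-2\sigma,2\sigma])+2\sigma,\label{eq:stat}\\
\pi_{Q,t}([-A,A])&\ge1-3\sigma.\label{eq:bdd}
\end{align}
Then for at least $99\%$ of the subcubes $Q$ there is a set $Y_Q\subset\reals$ of length at most $\eta A$ such that $\pi_{Q,t}(Y_Q)\ge1-\Lambda\sigma$ for all $t\in[1,T]$.
\end{lemma}

The quantities $\Lambda_1,\Lambda_2,s_0$ do not depend on $\ell$ or $T$. We set $\eta=1/(16\Lambda_1\Lambda_2)$, and choose $\ell$ and $T\ge2s_0$ as in Lemma \ref{lem:rigid}.

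Suppose that $\nu>\sqrt\sigma$ in the last pass. Then $n\ge1$. Take a clear cube $Q_0$, and put $f=f_{Q_0}$ and $A=4\Lambda_1\nu$. By Proposition \ref{prop:peel}(i), $f$ is convex on each cell of the hyperplanes $v^\perp$, $v\in\cM$.

No direction was added, so $\|H\|\le2\sigma^2$ at the grid values of $t$. By \eqref{eq:grad}, $H$ is $\Lambda/\sigma$-Lipschitz in $t$. Thus $\|H\|\le\Lambda\sigma^2$ on all of $[1,T]$. Differentiating the Gaussian density on $W$ gives
\[
t\,\frac d{dt}\,\E\,\psi(f(z+tw))=\E\big[\psi(f(z+tw))(\|w\|^2-n)\big],
\]
and the right side is the trace of $H$ on $W$. So the mean of each ramp varies by at most $\Lambda\sigma^2\le\sigma$ over $[1,T]$. A difference of two ramps lies between the indicators of $I$ and $I+[-2\sigma,2\sigma]$, which proves \eqref{eq:stat}. Lemma \ref{lem:clear}(b) gives $\pi_{Q,1}([-A/2,A/2])\ge1-\sigma$, and then \eqref{eq:stat} gives \eqref{eq:bdd}.

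Now take the random line of Lemma \ref{lem:lines}. The vector $w+se$ has the law of $\sqrt{1+s^2}\,w$. Apply Lemma \ref{lem:rigid} and Markov's inequality. With probability at least $0.9$, the point $z$ lies in a subcube $Q$ that has a set $Y_Q$, we have $\|e\|\le\lambda$, and the set of $s\in[-s_0,s_0]$ with $f(z+w+se)\notin Y_Q$ has length at most $\Lambda\sigma$. Along such a line $f$ is $2\lambda$-Lipschitz, so its range has length at most $\eta A+\Lambda\sigma\le2\eta A$. By continuity the range is an interval. Lemma \ref{lem:lines} now gives $\nu\le2\Lambda_2\eta A=\nu/2$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:search}}

The numbers of cubes and net points are moderate, and the numbers of ramps and values of $t$ are polynomial in $1/\zeta$. This gives the running time. Consider the last pass, where $\nu\le\zeta^{100}$.

{\bf Every output is near a neuron.} This holds for the elements of $L$. Let $v$ be a net point with $\dist(v,\cM)>\theta$, and let $\xi$ be uniform on the unit ball of $V\cap v^\perp$. By Lemma \ref{lem:clear}(b), no clear cube is active. So if $\xi$ is within $2\beta$ of an active cube, then $|\ip u\xi|\le6\beta\sqrt K$ for some $u\in\cM$ with $\|Pu\|\le\theta/2$. The projection of such a $u$ onto $V\cap v^\perp$ has norm at least $\theta/2$, and one-dimensional marginals of $\xi$ have density at most $\sqrt K$. The score of $v$ is therefore at most $24rK\beta/\theta\le0.1$, and $v$ is not returned.

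{\bf Significant sets are near $V$.} Let $S$ be significant. If some neuron of $S$ is within $\delta$ of $L$, we are done. Otherwise, let $\bar S$ be the set of atoms that come from $S$. By Proposition \ref{prop:peel}(i) and (iii), its total weight is at least $\zeta/2$ in magnitude, its diameter is at most $2\zeta^2$, and it is at least $\zeta^3/2$ from the other atoms.

Fix $u_*\in\bar S$. The function $\chi(u)=\max\{0,\zeta^3/2-\dist(u,\bar S)\}$ is $1$-Lipschitz and has $|\mu(\chi)|\ge\zeta^4/4>\nu$. It must therefore be nonzero at some $u$ with $\|Pu\|\le\kappa/2$. Hence $\|Pu_*\|\le\kappa$. Let $e$ be the unit vector along the projection of $u_*$ onto $V$.

{\bf A nearby net point has a high score.} Let $\xi$ be uniform on the unit ball of $V\cap e^\perp$, and let $w$ be an independent standard Gaussian in $W$. Consider the line $\xi+w+se$. Let $Q(\xi)$ be the coarse cube whose center is nearest to $\xi$. It contains $\xi+se$ for $|s|\le\beta/2$.

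We have $\ip{u_*}\xi=0$. So when $\|w\|\le\lambda$, all kinks of $\bar S$ lie in $[-\beta/4,\beta/4]$. The marginals of $\xi+w$ along unit vectors of $(V\oplus W)\cap e^\perp$ have density at most $\sqrt{2K}$. By \eqref{eq:kinks}, the probability that some kink of $\bar S$ is within $\zeta^7$ of the kink of an atom outside $\bar S$ is $O(k^2\sqrt K\zeta^4)$. Thus with probability at least $0.9$ there is a function $\psi$, supported in $[-\beta/2,\beta/2]$, that equals $1$ at the kinks of $\bar S$, vanishes at the others, and has $|\psi''|\le C\zeta^{-14}$. For this function $|\mu(\chi_\psi)|\ge\zeta/4$. By \eqref{eq:parts} and Cauchy--Schwarz,
\[
\int_{-\beta/2}^{\beta/2}f_{Q(\xi)}(\xi+w+se)^2\,ds\ge\zeta^{30}/C .
\]
Suppose $Q(\xi)$ were inactive with probability at least $0.2$. Integrating over $\xi$ and $w$ would give
\[
\sum_{Q_0\text{ inactive}}\|f_{Q_0}\|_{Q_0}^2\ge\zeta^{30}/\Lambda ,
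\]
whereas this sum is at most $\Lambda\zeta^{40}$. Hence $\xi$ lies in an active cube with probability at least $0.8$.

Let $v$ be a net point with $\|v-e\|\le\beta$. The plane rotation that takes $e$ to $v$ moves $\xi$ by at most $\beta$. So $v$ has score at least $0.8$ and is returned. It is within $\beta+\kappa+\delta+\zeta^2\le\theta$ of every neuron of $S$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $N=\max\{d,k,C/\epsilon,2^{2^{Cr}}\}$ and $\zeta=N^{-5}$. Write $F$ as a network. Run Algorithm \ref{alg:refine} from scratch with $\rho_*=N^{-2}$, using Algorithm \ref{alg:locate} as the finder. This takes time $\mathrm{poly}(N)$.

For the analysis, join two neurons of $F$ if they are within $N^{-13}$. Each connected component has diameter at most $N^{-12}$. Let $S$ be a component whose total weight is at least $N^{-2}$ in magnitude, and let $D=D_{c,\rho}$ with $N^{-2}\le\rho\le1$. On any plane the singular values of $D$ lie in $[\rho,1]$, so $D$ changes distances between directions by a factor between $\rho$ and $1/\rho$. The image of $S$ thus has diameter at most $\zeta^2$ and is at least $\zeta^3$ from the other neurons. Its total weight satisfies
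\[
\Big|\sum_{u_i\in S}a_i\|Du_i\|\Big|\ge N^{-4}-\sqrt2N^{-12}\ge\zeta .
\]
So the image is significant in every call. By Propositions \ref{prop:search} and \ref{prop:refine}, the output $L$ has at most $k$ elements, and every neuron of $S$ is within $N^{-2}$ of $L$.

Collapse each component to one neuron, discard those of weight below $N^{-2}$ in magnitude, and move the rest to $L$. This changes $F$ by $O(1/N)$ in $L^2$. Hence $F$ is within $O(1/N)$ of a linear combination of the features $x_1,\dots,x_d$ and $|\ip vx|$, $v\in L$, whose coefficient vector has norm at most $2$.

Estimate the Gram matrix of these features and their correlations with $F$ entrywise within $N^{-5}$. Up to the constant $\|F\|_2^2$, this gives the squared loss of every coefficient vector $\alpha$ within $O(N^{-4})(1+\|\alpha\|^2)$. The minimizer of the estimated loss plus $N^{-2}\|\alpha\|^2$ therefore has error $O(1/N)\le\epsilon$. Finally, $|t|=2\max\{t,0\}-t$, and a linear function is a difference of two ReLUs. So the hypothesis has at most $k+2$ ReLUs. \qed

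\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:refine}}

The map $D^{-1}$ multiplies areas by at most $1/\rho$, and $\|D^{-1}v\|\ge|\ip vc|/\rho$. So the directions of $D^{-1}v$ and $D^{-1}v'$ are at distance at most
\[
\frac{\rho\,\dist(v,v')}{|\ip vc\ip{v'}c|}.
\]
If $|\ip vc|\ge1/2$ and $\dist(v,v')\le5\theta$, this is at most $25\theta\rho=\rho/8$. Hence every element of $L'$ is within $\rho/8$ of a neuron, and a subset with pairwise distances above $\rho/4$ has at most $k$ elements.

Suppose $\dist(u,c)\le\rho\le1/2$. The image of $u$ has inner product at least $\sqrt{3/7}$ with $c$ in absolute value, so a direction within $\theta$ of it is retained. Then $u$ is within $\rho/8$ of $L'$, and within $\rho/2$ of the new list. The claim follows by induction, since the last scale is below $2\rho_*$. \qed

\subsection{Proof of Proposition \ref{prop:moment}}

{\bf Moments.} Let $x'$ be an independent copy of $x$, and let $p\ge2$ be even. Averaging $(x+\mathrm ix')^{\otimes p}$ over $x'$ gives the Hermite tensor of order $p$. Therefore
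\[
\E\big[G(x)(x+\mathrm ix')^{\otimes p}\big]=\gamma_p\sum_ia_iu_i^{\otimes p},\qquad|\gamma_p|=\sqrt{2/\pi}\,(p-3)!!\ge2^{-O(p)}\sqrt{p!}.
\]
For a real tensor $S$ of unit Frobenius norm, $\E|\ip S{(x+\mathrm ix')^{\otimes p}}|^2\le2^pp!$. Applying this to $S\otimes S$ bounds the fourth moment by $16^p(p!)^2$. Since $\E G^4\le C$, we obtain an unbiased estimator of $\sum_ia_i\ip S{u_i^{\otimes p}}$ with second moment $2^{O(p)}$. Below, $p=O(\log(1/\tau))$, and $\ip S{y^{\otimes p}}$ can be evaluated in polynomial time for any $y\in\mathbb C^d$.

{\bf Compression.} Let $m=O(\log2k)$ be fixed below. We build maps $\Phi_t$ on $(\reals^d)^{\otimes t}$, each with at most $k$ orthonormal rows, starting from $\Phi_0=1$. Given $\Phi_t$, put $y_i=\Phi_t(u_i^{\otimes t})\otimes u_i$. Estimate the matrix
\[
M_t=\sum_ia_i\ip c{u_i}^{m_0}\,y_i\,(y_i\otimes u_i\otimes u_i)^\top
\]
within $\tau^2/(2kd)$ in operator norm. Let the rows of $\Pi$ be the top $k$ left singular vectors of the estimate (all of them if there are fewer). Set $\Phi_{t+1}=\Pi(\Phi_t\otimes I)$ and $\Pi^\perp=I-\Pi^\top\Pi$. We store only the matrices $\Pi$.

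As $M_t$ has rank at most $k$, we have $\|\Pi^\perp M_t\|_F\le\sqrt k\,\tau^2/(kd)$. Contracting with $I\otimes B$, whose Frobenius norm is at most $\sqrt k\,d$, gives
\[
\sum_ia_iq(u_i)\|\Pi^\perp y_i\|^2\le\tau^2 .
\]
The negative terms total at most $\tau^2$ in magnitude, so $\|\Pi^\perp y_*\|^2\le2\tau$. Thus $\Phi=\Phi_m$ satisfies $\|\Phi u_*^{\otimes m}\|^2\ge1-2m\tau\ge1/2$.

{\bf Rounding.} A trial draws $j\in\{1,\dots,m\}$ uniformly, and independent standard Gaussian vectors $h$ and $g_t$, $t\ne j$. It proposes the direction of the vector $\xi$ defined by
\[
\ip\xi e=\ip h{\Phi(g_1\otimes\cdots\otimes g_{j-1}\otimes e\otimes g_{j+1}\otimes\cdots\otimes g_m)},\qquad e\in\reals^d.
\]
Let $\xi_\perp$ be the component of $\xi$ orthogonal to $u_*$. We first analyze the tilted law in which each $g_t$ has variance $b=3/2$ along $u_*$. For $J\subseteq\{1,\dots,m\}$, let $E_J$ be the tensor product of $I-u_*u_*^\top$ at the positions in $J$ and $u_*u_*^\top$ elsewhere. The numbers $p_J=\tr(\Phi E_J\Phi^\top)$ are nonnegative and sum to at most $k$, and $p_\emptyset\ge1/2$. Let $Z=\sum_Jb^{-|J|}p_J\ge1/2$, and let $\E_j$ be the tilted expectation given $j$. Then
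\[
\E_j\|\xi\|^2\ge b^{m-1}Z,\qquad\sum_j\E_j\|\xi_\perp\|^2=b^m\sum_J|J|\,b^{-|J|}p_J\le b^m(n_0+1)Z ,
\]
where $n_0=O(\log2k)$ is such that $tb^{-t}\le1/(2k)$ for all $t>n_0$.

Take $m=\lceil3(n_0+1)/\theta^2\rceil$. Then some $j$ has $\E_j\|\xi_\perp\|^2\le\frac12\theta^2\E_j\|\xi\|^2$. The vector $\xi$ is multilinear in $m$ independent centered Gaussian vectors, so $\E_j\|\xi\|^4\le3^m(\E_j\|\xi\|^2)^2$. By Cauchy--Schwarz, $\theta^2\|\xi\|^2-\|\xi_\perp\|^2$ is positive with tilted probability at least $\theta^4/(4\cdot3^m)$. The likelihood ratio of the tilted law has second moment $(4/3)^{(m-1)/2}$ under the true law. By Cauchy--Schwarz again, a true trial lands within $\theta$ of $u_*$ with probability at least $2^{-O(m)}$. Polynomially many trials suffice.

{\bf Validation.} Let $m_1=2\lceil\ln(1/\tau)/(8\theta^2)\rceil$. For each proposal $v$, estimate
\[
M(v)=\sum_ia_i\ip c{u_i}^{m_0}\ip v{u_i}^{m_1}u_iu_i^\top
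\]
within $\tau^2/4$ in Frobenius norm, and keep $v$ if the estimate has Frobenius norm at least $\tau^2$. If $v$ is more than $5\theta$ from every neuron, then $\|M(v)\|_F\le\tau^3$, and $v$ is discarded. If $v$ is within $\theta$ of $u_*$, then $\sqrt d\,\|M(v)\|_F\ge\tr(BM(v))\ge\tau^{5/4}/2-\tau^2$. So $\|M(v)\|_F\ge2\tau^2$, and $v$ is kept. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Fix an orthonormal basis of $W$, and add its $n$ coordinate hyperplanes to the arrangement. There are at most $M=4^r$ closed cells $\mathcal C$. Each slice $\mathcal C(z)=\{w\in W:z+w\in\mathcal C\}$ is a polyhedron inside an orthant, so the $\ell_1$ norm is linear on it. Let $\mathcal B(t)$ be the $\ell_1$ ball of radius $t$ in $W$. Every vertex of every slice has the form $Xz$, where $X$ is one of at most $M$ linear maps, one for each choice of $n$ hyperplanes with independent normals in $W$.

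Put $J=4M$ and $h=\eta A/(20M(J+1))$. Let $\Gamma$ be a large moderate number, fixed below. Let $t_j=\Gamma^{3j}$ for $0\le j\le J$, and require $T\ge t_J$. Define
\[
m_{\mathcal C,j}(z)=\min\{f(z+w):\ w\in\mathcal C(z)\cap\mathcal B(t_j)\},
\]
with $\min\emptyset=+\infty$, and then clip this value to $[-2A,2A]$. The result is nonincreasing in $j$ and has convex sublevel sets in $z$.

{\bf Good subcubes.} Call $Q$ \emph{good} if each $m_{\mathcal C,j}$ oscillates by at most $h$ on $Q$, and $\max_Q\|Xz\|_1\le2\min_Q\|Xz\|_1$ for each $X$. The boundary of a convex set meets at most a fraction $2^{O(K)}/\ell$ of the subcubes. Integrating over the levels of $m_{\mathcal C,j}$ shows that its average oscillation is at most $2^{O(K)}A/\ell$. If the condition for $X$ fails, then $Q$ lies in the central slab of width $4n\,\mathrm{diam}\,Q$ orthogonal to the longest row of $X$. This happens for a fraction $2^{O(r)}/\ell$ of the subcubes. By Markov's inequality and a union bound, a moderate $\ell$ makes $99\%$ of the subcubes good.

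Fix a good $Q$ with center $z_0$. Let $Y_Q$ be the union of the closed intervals of radius $10h$ around the numbers $m_{\mathcal C,j}(z_0)$. Its length is at most $\eta A$. Write $\bar\pi(I)=\sup_{t\in[1,T]}\pi_{Q,t}(I)$. By \eqref{eq:bdd}, and since $A/h$ is moderate, it suffices to show that $\bar\pi(I)\le\Lambda\sigma$ for each interval $I=[y,y+h]$ that meets $[-A,A]\setminus Y_Q$.

{\bf Choosing a scale.} Each function $m_{\mathcal C,j}$ is either above $y+9h$ throughout $Q$ or below $y-8h$ throughout $Q$. As $j$ increases, each cell switches from above to below at most once. For each $X$, the values $\|Xz\|_1$, $z\in Q$, meet at most two of the intervals $(t_j,t_{j+1})$. So there is a $j<J$ such that no cell switches between $j$ and $j+1$, and no vertex of any slice over $Q$ has $\ell_1$ norm in $(t_j,t_{j+1})$. Rescale $W$ so that $t_j=1$ and $t_{j+1}=\Gamma^3$.

{\bf A volume bound.} Fix $z\in Q$ and write $f(w)$ for $f(z+w)$. Let $\mathcal E=\{w\in\mathcal B(2\Gamma^2):|f(w)|>A\}$. We claim that whenever $I\subseteq[y_1,y_2]\subseteq[y-4h,y+5h]$,
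\begin{equation}\label{eq:vol}
\begin{split}
&\vol\{w\in\mathcal B(\Gamma):f(w)\in[y_1,y_2]\}\\
&\qquad\le\Lambda_3\Gamma^{n-1}\vol\{w\in\mathcal B(2):f(w)\in[y_1-4A/\Gamma,\,y_2]\}+\Lambda\vol\mathcal E ,
\end{split}
\end{equation}
where $\Lambda_3$ is moderate and does not depend on $\Gamma$. The point is the exponent $n-1$. We assume $\Gamma\ge2A/h$.

A cell whose minimum is above $y+9h$ contributes nothing to the left side. For any other cell there is a point $p\in\mathcal C(z)\cap\mathcal B(1)$ with $f(p)<y-8h$. The polytope $\mathcal C(z)\cap\mathcal B(\Gamma^3)$ has at most $2M$ vertices. Each is \emph{near}, with $\ell_1$ norm at most $1$, or \emph{far}, with $\ell_1$ norm $\Gamma^3$. We count $p$ as near. Every point of the polytope lies on a segment from $p$ to a facet. By Carath\'eodory's theorem the polytope is therefore covered, up to a null set, by at most $(2M)^n$ nondegenerate simplices spanned by $p$ and $n$ vertices. It suffices to bound the contribution of one such simplex.

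A simplex with no far vertex lies in $\mathcal B(1)$, and the bound is immediate. Otherwise let it have $a\ge1$ near and $b\ge1$ far vertices, with $a+b=n+1$. Write its points as $w=(1-s)q+sq'$, with $q$ in the near face and $q'$ in the far face. In these coordinates volume is proportional to $s^{b-1}(1-s)^{a-1}\,ds\,dq\,dq'$.

If $w\in\mathcal B(\Gamma)$, then $s\le\Gamma^{-2}$ because the norm is linear on the simplex. Define $w^-$ and $w^+$ by replacing $s$ with $s/\Gamma$ and $s\Gamma$. Then $w^-\in\mathcal B(2)$ and $w^+\in\mathcal B(2\Gamma^2)$. For a set $S$ of such points,
\[
\vol S\le\Gamma^b\vol S^-,\qquad\vol S\le2^n\vol S^+ .
\]
The points with $w^-\in\mathcal E$ or $w^+\in\mathcal E$ thus have volume at most $\Lambda\vol\mathcal E$. We discard them.

If $a=1$, then $w=(1-1/\Gamma)p+w^+/\Gamma$. Convexity gives $f(w)\le y-8h+3A/\Gamma<y_1$, so no remaining point contributes.

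If $a\ge2$, then $b\le n-1$. Since $w=(\Gamma w^-+w^+)/(\Gamma+1)$, convexity gives $f(w)\le f(w^-)+2A/\Gamma$. Put $y_0=y_1-4A/\Gamma$, which exceeds $f(p)$. Every remaining $w$ with $f(w)\ge y_1$ has $y_0<f(w^-)\le A\le y_0+4A$. So the contribution is at most $\Gamma^{n-1}(g(y_0+4A)^n-g(y_0)^n)$, where
\[
g(y')=\vol\{w\in\mathcal C(z)\cap\mathcal B(2):f(w)\le y'\}^{1/n}.
\]
By the Brunn--Minkowski inequality, $g$ is concave for $y'\ge f(p)$. Hence $g(y_0+4A)-g(y_0)\le(4A/h)(g(y_0+h)-g(y_0))$. The binomial theorem then gives
\[
g(y_0+4A)^n-g(y_0)^n\le(4A/h)^n\big(g(y_0+h)^n-g(y_0)^n\big).
\]
As $y_0+h\le y_2$, this proves \eqref{eq:vol}.

{\bf Conclusion.} A Gaussian of scale $\Gamma/\lambda$ has density at most $(\lambda/\Gamma)^n$, and it leaves $\mathcal B(\Gamma)$ with probability at most $\sigma$. A Gaussian of scale $t$ has density at least $(Ct)^{-n}$ on $\mathcal B(2t)$. Using this at $t=\Gamma^2$ together with \eqref{eq:bdd} gives $\E_z\vol\mathcal E\le\Lambda\sigma$. Using it at $t=1$ and averaging \eqref{eq:vol} over $z$, we get
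\[
\pi_{Q,\Gamma/\lambda}([y_1,y_2])\le\frac{(C\lambda)^n\Lambda_3}{\Gamma}\,\pi_{Q,1}([y_1-4A/\Gamma,y_2])+\Lambda\sigma .
\]
Choose $\Gamma\ge\lambda$ so that this coefficient is at most $1/2$ and $5A\lceil\log_2(1/\sigma)\rceil/\Gamma\le h$. Since $A\ge\sqrt\sigma$, we have $2\sigma\le A/\Gamma$. By \eqref{eq:stat}, every closed interval $I'$ with $I\subseteq I'\subseteq[y-h,y+2h]$ satisfies
\[
\bar\pi(I')\le\tfrac12\,\bar\pi\big(I'+[-5A/\Gamma,5A/\Gamma]\big)+\Lambda\sigma .
\]
Iterating $\lceil\log_2(1/\sigma)\rceil$ times from $I'=I$ gives $\bar\pi(I)\le\Lambda\sigma$. \qed

\subsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:clear}]
Let $z$ be uniform on $[-1,1]^K$. If $\|Pv\|\le\theta/2$, then $\ip vz$ has density at most $\sqrt K$. With probability at least $1-8rK\beta>0$, every such $v\in\cM$ has $|\ip vz|>4\beta\sqrt K$. A coarse cube that contains such a $z$ is clear.

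For (a), Proposition \ref{prop:peel}(ii) gives $v\in\cM$ with $\|u-v\|\le430\kappa$ for a suitable sign. Then $\|Pv\|\le\theta/2$, and so
\[
|\ip u{z+w}|\ge2\beta-430\kappa\|z\|-\kappa\lambda\ge\beta/2 ,
\]
where we used $\|z\|\le2\sqrt K\le\lambda$.

For (b), let $\omega(u)=\min\{1,\max\{0,2\|Pu\|/\kappa-1\}\}$ and $R_1(x)=\sum_ib_i\omega(\bar u_i)|\ip{\bar u_i}x|$. The function $u\mapsto\omega(u)|\ip ux|$ is $C\|x\|/\kappa$-Lipschitz and vanishes when $\|Pu\|\le\kappa/2$. Hence $|R_1(x)|\le C\nu\|x\|/\kappa$ for $x\in V\oplus W$. By (a), the atoms of $R-R_1$ do not change sign on the convex set $Q_0+\{w\in W:\|w\|\le\lambda\}$. There $R-R_1=\ip{l_1}\cdot$ for some $l_1\in U$ with $\|l_1\|\le1$. The Gaussian leaves this set with probability at most $\sigma^4$, so $\|R-\ip{l_1}\cdot\|_{Q_0}\le\Lambda(\nu+\sigma)$. The least squares residual $f_{Q_0}$ is no larger in this norm. The second-moment matrix is at least $(\beta^2/3)I$, so also $\|l_0-l_1\|\le\Lambda(\nu+\sigma)$. The pointwise bound follows.
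\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lines}]
We may assume $n\ge1$, since otherwise $\nu=0$. Put $p=z+w$, and call the line \emph{flat} if the oscillation is at most $\Delta$. Along the line, $f_{Q_0}$ is convex on each of at most $r+1$ intervals. So on a flat line its total variation over $[-s_0,s_0]$ is at most $2(r+1)\Delta$. By \eqref{eq:parts}, for every $\psi$ supported in $[-s_0,s_0]$,
\begin{equation}\label{eq:flat}
|\mu(\chi_\psi)|\le(r+1)\,\mathrm{Lip}(\psi)\,\Delta .
\end{equation}
The marginals of $p$ along unit vectors of $V\oplus W$ have density at most $\sqrt{3r}/\beta$. By \eqref{eq:kinks}, applied conditionally on $e$, there is an $\alpha\le1$ with $1/\alpha$ moderate such that any two directions $u,v\in U$ outside $V$ satisfy
\begin{equation}\label{eq:sep}
\Pr\big[\,|\ip ue|\,|s_u-s_v|<\alpha\dist(u,v)\,\big]\le1/(100r^2).
\end{equation}
Set $s_1=1+200r\lambda/\kappa$, $\kappa_1=\beta/(2\lambda s_1)\le\kappa/2$, and $s_0=400\lambda/\kappa_1\ge s_1$.

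\emph{Step 1: the atoms are close to $\cM$ on average.} Let $\psi(s)$ be the distance from $s$ to the union of $\{|s|\ge s_0\}$ and the kinks of $\cM$. Then $\chi_\psi$ is nonnegative and vanishes on $\cM$, so every term of $\mu(\chi_\psi)$ is nonnegative. Let $u$ be an atom with $\|Pu\|\ge\kappa_1$. With probability at least $1/2$, the line is flat, $\|p\|\le2\lambda$, $|\ip ue|\ge\kappa_1/100$, and the event in \eqref{eq:sep} occurs for no $v\in\cM$. In that case $|s_u|\le s_0/2$ and $\chi_\psi(u)\ge\alpha\dist(u,\cM)$. Averaging \eqref{eq:flat} over flat lines gives
\begin{equation}\label{eq:transport}
\sum_{i:\,\|P\bar u_i\|\ge\kappa_1}|b_i|\dist(\bar u_i,\cM)\le2(r+1)\Delta/\alpha .
\end{equation}

\emph{Step 2: interpolation on $\cM$.} Let $\chi$ be as in the definition of $\nu$, so $|\chi|\le1$. By a union bound there is a flat line with the following properties: $\|w\|,\|e\|\le\lambda$; every $v\in\cM$ with $\|Pv\|>\kappa/2$ has $|\ip ve|\ge\kappa/(100r)$; and the event in \eqref{eq:sep} occurs for no pair in $\cM$.

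On this line prescribe $\psi(s_v)=\chi(v)/|\ip ve|$ at the kinks of $\cM$, and $\psi(s)=0$ for $|s|\ge s_1$. A nonzero value requires $\|Pv\|>\kappa/2$, so it is moderate and is taken where $|s_v|\le s_1-1$. The values at two kinks differ by at most $\Lambda\dist(v,v')$, which by the separation of the kinks is at most $\Lambda|s_v-s_{v'}|$. So $\psi$ extends to $\reals$ with a moderate Lipschitz constant.

The function $(a,b)\mapsto|a|\psi(-b/a)$, set to zero at $a=0$, is even and $Cs_1\mathrm{Lip}(\psi)$-Lipschitz. Hence $\chi-\chi_\psi$ is $\Lambda$-Lipschitz. It vanishes on $\cM$, so $|\chi(u)-\chi_\psi(u)|\le\Lambda\dist(u,\cM)$. For an atom with $\|Pu\|<\kappa_1$, Lemma \ref{lem:clear}(a) gives $|\ip up|\ge\beta/2\ge s_1|\ip ue|$, so $\chi_\psi(u)=0=\chi(u)$. Now \eqref{eq:transport} and \eqref{eq:flat} give
\[
|\mu(\chi)|\le|\mu(\chi-\chi_\psi)|+|\mu(\chi_\psi)|\le\Lambda_2\Delta
\]
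for a moderate $\Lambda_2$.
\end{proof}

\end{document}
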